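# A Geometric-Series Proof of Consistency for the Local-Exchange-of-Observation Bayesian Filter

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper gives a short proof that the distributed Bayesian filter with local exchange of observations is almost surely consistent. The setting is that of the original theorem: a static target, finitely many target and robot positions, conditionally independent binary observations, and a fixed connected network. Two conditions that the original statement leaves implicit are made explicit. The prior must give the true position positive mass, and each wrong position that is not ruled out in finite time must be distinguished from the true one infinitely often. Both conditions are necessary. One geometric series handles static and moving robots together, with no law of large numbers and no martingale.**

## I. INTRODUCTION

Robots that search for a target without a fusion center must each form an estimate from what their neighbors send. Some filters exchange probability distributions, as in the work of Bandyopadhyay and Chung [2]. The local-exchange-of-observation distributed Bayesian filter (LEO-DBF) of [1] relays the observations themselves; see also [3]. The main result of [1] is consistency: each robot's probability distribution (PDF) concentrates on the true position of a static target, whether the robots stand still or move.

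One family of consistency proofs works with log-likelihoods. For example, the proof in [1] applies the law of large numbers, maximizes the limit, and analyzes the normalizing constant. For moving robots it also divides the positions into those visited finitely and infinitely often. Selvaratnam et al. [4] treat binary sensors with a fusion center, using Pinsker's inequality and a convergence lemma for products of independent variables.

A second family works with fractional powers of the likelihood ratio. This idea goes back to Bhattacharyya [5] and Kakutani [6]. It was used by Chernoff [7] for adaptively chosen experiments and by Walker [8] for posterior consistency. More recently, Ziavras et al. [9] and Tsiligkaridis [10] applied it to sensor networks. The closest proof to the present one is [9, Thm. V.4], which rescales the square root of the likelihood ratio into a martingale and invokes the martingale convergence theorem.

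These proofs follow the filter along its actual sequence of observations. The proof below instead sums the square root of the likelihood ratio over *every possible vector of observation counts*. This has two benefits. (1) The expected sum is a product of geometric series, so no probabilistic limit theorem is needed. (2) The sum does not involve paths or delays, so moving robots need no separate argument.

The square root is borrowed from the work above. Drawing the observations in advance is the standard stack-of-rewards device from bandit theory [11, Sec. 4.6]. The contribution is to combine the two in a single sum. No result of [1] is assumed.

## II. PROBLEM FORMULATION

There are $N$ robots and one static target at $x^*\in X$. Robots take observations at positions in a set $Y$.

**(A1)** The sets $X$ and $Y$ are finite.

*Remark (1):* Finiteness of $Y$ is automatic for static robots. For moving robots it is the hypothesis of Lemma 1 of [1], on which Theorem 2 there rests. The available copy of [1] lacks its displayed formulas, so the model below follows its prose.

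### A. Model of Binary Sensors and Robot Motion

A *station* is a pair $s=(j,y)$ of a robot and a position. If the target is at $x$, station $s$ reports $z\in\{0,1\}$ with known probability $f_s(z\mid x)$. The sensors may be heterogeneous, and probabilities $0$ and $1$ are allowed.

At step $t\ge1$, robot $j$ occupies station $s_t^j=(j,y_t^j)$ and observes $z_t^j$. The positions at step $t$ may be any measurable functions of the earlier observations and a random seed $U$. This covers static robots, prescribed paths, random paths and feedback control.

**(A2)** Given the seed and the past, the observations are independent and follow the sensor model. That is, given $U$, a binary array $(z_t^j)_{t\le k,\,j\le N}$ has probability

$$\prod_{t=1}^{k}\prod_{j=1}^{N} f_{s_t^j}(z_t^j\mid x^*).\tag{1}$$

A station $s$ *separates* $x$ if $f_s(\cdot\mid x)\ne f_s(\cdot\mid x^*)$. The position $x$ is *separated infinitely often* if $s_t^j$ separates $x$ for infinitely many pairs $(j,t)$.

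### B. Model of Communication Topology

**(A3)** The communication graph is fixed, undirected and connected.

The graph distance between robots $i$ and $j$ is written $d_{ij}$.

### C. Individual PDFs

The individual PDF of robot $i$ after step $k$ is a distribution $\pi_k^i$ on $X$. The priors $\pi_0^i$ may differ between robots.

**(A4)** $\pi_0^i(x^*)>0$ for every $i$.

## III. DISTRIBUTED BAYESIAN FILTER UNDER LEO

Each robot keeps a buffer with one entry per robot. An entry holds an observation, its station and its time stamp. Initially all entries are empty and have stamp $0$. At step $k\ge1$, robot $i$ does the following.

1. It writes its current observation in entry $i$.
2. For each $j\ne i$, it copies the newest entry $j$ from its neighbors' buffers of step $k-1$.
3. It multiplies $\pi_{k-1}^i$ by the likelihoods of the nonempty entries and normalizes, which gives $\pi_k^i$.
4. It sends its buffer to its neighbors.

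The next proposition is the shortest-path property of [1], reproved here.

**Proposition 1:** Under (A3), at step $k$, entry $j$ of robot $i$ has stamp $\max(k-d_{ij},0)$. Consequently,

$$\pi_k^i(x)\ \propto\ \pi_0^i(x)\prod_{j=1}^{N}\ \prod_{1\le t\le k-d_{ij}} f_{s_t^j}(z_t^j\mid x).\tag{2}$$

*Proof:* The stamp is as claimed if $k=0$ or $j=i$. Otherwise, the smallest distance from a neighbor of $i$ to $j$ is $d_{ij}-1$. By induction on $k$, the newest stamp offered to $i$ is $\max((k-1)-(d_{ij}-1),0)$, as claimed. Thus robot $i$ uses $z_t^j$ exactly once, at step $t+d_{ij}$, which gives (2). (End of proof)

## IV. PROOF OF CONSISTENCY AND CONSENSUS

The two theorems of [1] are stated with their hypotheses made explicit and then proved together. The mode of convergence, which [1] leaves open, is almost sure.

### A. Proof for Static and Moving Robots

**Theorem 1 (consistency for static robots):** Assume (A1)–(A4). If the robots are static and every $x\ne x^*$ is separated by the station of at least one robot, then almost surely $\pi_k^i(x^*)\to1$ for every $i$.

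**Theorem 2 (consistency for moving robots):** Assume (A1)–(A4). Almost surely, for every $i$, the limit $\pi_k^i(x^*)\to1$ holds if and only if each $x\ne x^*$ is separated infinitely often or has $\pi_k^i(x)=0$ at some finite step.

*Proof:* Theorem 1 is a special case of Theorem 2, which is proved in three steps.

*Step (1): Draw the observations in advance.* Give each station $s$ a list $Z_{s,1},Z_{s,2},\dots$ of draws from $f_s(\cdot\mid x^*)$, all independent of one another and of $U$. Let the $m$-th observation made at $s$ be $Z_{s,m}$.

This does not change the law of the process. Indeed, given $U$, an array $(z_t^j)_{t\le k,\,j\le N}$ determines the stations used. It therefore occurs exactly when $Nk$ specified, distinct list entries take specified values, an event of probability (1).

Almost surely every $f_s(Z_{s,m}\mid x^*)$ is positive. By (A4), the filter is then well defined and $\pi_k^i(x^*)>0$ for all $k$.

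*Step (2): Sum over all count vectors.* Fix $x\neq x^*$, and let $D$ be the finite set of stations that separate $x$. For $n\in\{0,1,2,\dots\}^D$, put

$$R(n)=\prod_{s\in D}\prod_{m=1}^{n_s}\frac{f_s(Z_{s,m}\mid x)}{f_s(Z_{s,m}\mid x^*)}.$$

The factors are independent. The square root of a factor from station $s$ has mean

$$\rho_s=\sum_z\sqrt{f_s(z\mid x)\,f_s(z\mid x^*)}\ <\ \sum_z\frac{f_s(z\mid x)+f_s(z\mid x^*)}{2}=1,$$

where the arithmetic–geometric mean inequality is strict because $s$ separates $x$. Expectations of nonnegative terms may be summed, so

$$\mathbb E\sum_n\sqrt{R(n)}=\sum_n\prod_{s\in D}\rho_s^{\,n_s}=\prod_{s\in D}\frac1{1-\rho_s}<\infty.\tag{3}$$

Hence the series $\sum_n\sqrt{R(n)}$ converges almost surely. Its terms then tend to zero: $R(n)\to0$ as $|n|=\sum_s n_s\to\infty$. Since $X$ is finite, this holds almost surely for all $x\neq x^*$ at once.

*Step (3): Read off the PDF.* By (2), after step $k$ robot $i$ has used an initial segment of each list $s$, of some length $n_s(k)$. Stations outside $D$ give $x$ and $x^*$ the same likelihood. With $n(k)=(n_s(k))_{s\in D}$, it follows that

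$$\frac{\pi_k^i(x)}{\pi_k^i(x^*)}=\frac{\pi_0^i(x)}{\pi_0^i(x^*)}\,R(n(k)).\tag{4}$$

If $x$ is separated infinitely often, then $|n(k)|\to\infty$, because every observation is eventually used. So (4) tends to zero, and so does $\pi_k^i(x)$. If instead $\pi_k^i(x)=0$ at some step, it stays zero. Summing over $x\ne x^*$ proves the "if" direction.

Conversely, suppose some $x\ne x^*$ is separated only finitely often and never has mass zero. Then (4) is eventually a constant $c>0$, so eventually $\pi_k^i(x^*)\le1/(1+c)<1$. (End of proof)

*Remark (2):* If $\pi_0^i(x^*)=0$, robot $i$ can never give $x^*$ positive mass, so (A4) is necessary too. Within the model (A1)–(A3), Theorem 2 therefore gives the conclusion of [1] in every case in which it is true.

*Remark (3):* For static robots, one could also sum $\mathbb E\sqrt{R(n(k))}$ over time, which is a classical argument (compare [8]). For moving robots that sum can diverge if separating observations are rare. Its terms also need not factor if the paths depend on the data. In (3), each $n$ is deterministic and is counted once, so neither difficulty arises.

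### B. Proof of Consensus

**Corollary 1:** Under the hypotheses of Theorem 1, or when the condition of Theorem 2 holds for every robot, the following hold almost surely. The individual PDFs reach consensus, every posterior mean tends to $x^*$, and every maximum a posteriori estimate eventually equals $x^*$.

*Proof:* All individual PDFs tend to the point mass at $x^*$ on the finite set $X$. This gives the first two claims. The third holds once $\pi_k^i(x^*)>1/2$. (End of proof)

## V. EXAMPLES

Three scenarios show why the hypotheses are there. Each has one robot, two possible target positions and a uniform prior.

### A. Static Sensor, Static Target

Let the detection probability depend only on distance, and let both positions be equally far from the robot. The PDF stays at $(1/2,1/2)$. Thus the statements in [1] are false if read with no separation condition.

### B. Moving Sensor, Static Target

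Let the robot visit infinitely many positions. At the $t$-th one, let the detection probability be $0$ under $x^*$ and $2^{-t}$ under the other position $x$. Then $x$ is separated at every step, but its odds against $x^*$ tend to $\prod_{t\ge1}(1-2^{-t})>0$. Thus finiteness of $Y$ cannot simply be deleted from Theorem 2.

### C. Static Sensor, Moving Target

The theorems of [1] concern a static target, but [1] remarks that a target with known dynamics can be treated similarly. This fails for general random dynamics. Let the target choose one of the two positions uniformly and independently at each step, and let the detection probabilities be $1/3$ and $2/3$. Each prediction step restores the uniform PDF, so the true position never has mass above $2/3$.

## VI. CONCLUSION

For a static target, finitely many target and robot positions, and a fixed connected network, consistency of LEO-DBF with conditionally independent binary sensors follows from the geometric series (3). The only facts of probability used are that means of independent factors multiply, that means of nonnegative terms add, and that a variable with finite mean is almost surely finite. The same argument covers static robots, moving robots and consensus, and it shows that the conditions on the prior and on separation are necessary.

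## REFERENCES

[1] "Distributed Bayesian filter in multi-robot network by using local-exchange-of-observation strategy," manuscript (the author fields contain template placeholders).

[2] S. Bandyopadhyay and S.-J. Chung, "Distributed estimation using Bayesian consensus filtering," in *Proc. American Control Conf.*, 2014; arXiv:1403.3117.

[3] C. Liu, S. E. Li, and J. K. Hedrick, "Measurement dissemination-based distributed Bayesian filter using the latest-in-and-full-out exchange protocol for networked unmanned vehicles," *IEEE Trans. Ind. Electron.*, vol. 64, 2017.

[4] D. D. Selvaratnam, I. Shames, J. H. Manton, and B. Ristic, "Source localisation using binary measurements," arXiv:1711.10153, 2017.

[5] A. Bhattacharyya, "On a measure of divergence between two statistical populations defined by their probability distributions," *Bull. Calcutta Math. Soc.*, vol. 35, pp. 99–109, 1943.

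[6] S. Kakutani, "On equivalence of infinite product measures," *Ann. of Math.*, vol. 49, pp. 214–224, 1948.

[7] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, pp. 755–770, 1959.

[8] S. Walker, "New approaches to Bayesian consistency," *Ann. Statist.*, vol. 32, pp. 2028–2043, 2004.

[9] G. J. Ziavras, Z. Zhang, S. Sundaram, and C. G. Brinton, "Belief-driven search in connectivity-constrained mobile sensor networks with convergence guarantees," arXiv:2610.38256, 2026.

[10] T. Tsiligkaridis, "Pathwise information certificates for decentralized adaptive sensing," arXiv:2610.10362, 2026.

[11] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge, U.K.: Cambridge Univ. Press, 2020.
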